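# Specification Decomposition with Shared Outputs: A Trichotomy for Conjunctions of Bounded-Size LTL Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Specification decomposition splits an LTL specification along the connected components of its dependency graph, which links outputs that occur in a common conjunct. We determine what this graph implies for realizability in general. We consider conjunctions of formulas of size at most $s$ that may share inputs arbitrarily. If the graph has treedepth at most $d$, then every unrealizable specification has an unrealizable set of conjuncts whose size is bounded in terms of $d$ and $s$.

For classes of dependency graphs closed under subgraphs, we obtain an unconditional trichotomy. With bounded components, one algorithm decides realizability of $\varphi$ in time $f(s)\cdot|\varphi|$, where $f$ is computable. With unbounded components but bounded treedepth, there is a linear-time algorithm for every $s$, yet no single algorithm runs in time $f(s)\cdot|\varphi|^{O(1)}$ for any function $f$. With unbounded treedepth, realizability is EXPTIME-complete for every sufficiently large fixed $s$.

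The linear-time result for fixed $d$ and $s$ extends to assume-guarantee specifications in which each connected group of assumptions has size at most $s$. For realizable conjunctions of safety formulas, we also synthesize a circuit in time $f(d,s)\cdot|\varphi|^{O(1)}$, where $f$ is computable.

## 1 Introduction

Reactive synthesis asks for a system that meets a temporal specification against every environment. A large specification is usually a long list of short requirements. Its difficulty comes from the way these requirements interact.

Finkbeiner, Geier, and Passing [15] describe this interaction by a *dependency graph*. Its vertices are the outputs, and two outputs are adjacent if they occur in the same conjunct. Different connected components can be synthesized separately, whatever inputs they share. The method is very effective when it applies, but a single output that occurs everywhere defeats it. This raises the question of which dependency graphs allow realizability to be reduced to small, separate tasks, and which allow an efficient algorithm of any kind.

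In this paper, we answer both questions for conjuncts of bounded size $s$. We let subspecifications overlap, and we show that this suffices whenever the dependency graph has bounded treedepth $d$. There is a number $c$, depending only on $d$ and $s$, such that a specification is realizable if, and only if, every set of at most $c$ of its conjuncts is realizable (Theorem 4.1). The conjuncts may use all of LTL, and their sharing of inputs is unrestricted. For fixed $d$ and $s$, the condition can be checked in linear time (Theorem 4.2). Both results extend to the assume-guarantee format and the corresponding graph of [15]. There, assumptions connected by shared variables count as one formula, and one first checks that the system cannot violate an assumption.

We then classify all classes of dependency graphs that are closed under subgraphs (Theorem 6.3). For conjunctions $\varphi$ of formulas of size at most $s$, there are three cases:

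| Dependency graphs | Bound $c$ | Deciding realizability |
|---|---|---|
| Bounded components | Computable from $s$ | One algorithm with time $f(s)\cdot\lvert\varphi\rvert$, $f$ computable |
| Unbounded components, bounded treedepth | Exists, but is not computable from $s$ | Linear time for each $s$, but no single algorithm with time $f(s)\cdot\lvert\varphi\rvert^{O(1)}$ for any $f$ |
| Unbounded treedepth | Does not exist for large $s$ | EXPTIME-complete for each large $s$ |

No complexity-theoretic assumption is needed. Treedepth is thus the exact limit of polynomial time. Bounded component size, the situation exploited in [15], is the exact limit of fixed-parameter tractability in $s$.

The noncomputability in the middle case is caused by liveness. For conjunctions of safety formulas, $c$ is computable from $d$ and $s$, and a circuit implementation can be constructed in fixed-parameter time (Theorem 5.2). For general LTL, our algorithms decide realizability but do not construct implementations. Our constants are very large, and we make no claim about practical performance.

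**Related Work:** Compositional algorithms for LTL synthesis combine solutions of subformulas [14, 20] or exploit dependencies between variables [1, 15, 16]. Tree decompositions have been used for Boolean synthesis [21], and unrealizable cores for debugging specifications [6]. We know of no earlier classification of LTL realizability by dependency graphs. The model for such a result is the classification of conjunctive queries by treewidth [18].

The closest combinatorial result is Ding's theorem that graphs of bounded treedepth are well-quasi-ordered by induced subgraphs [8]. It would bound unrealizable cores if the graph on *all* variables had bounded treedepth, but it does not cover shared inputs. Our patterns adapt the nested limit configurations of depth-bounded processes [27]. Eriksson et al. [12] use sunflowers to handle arbitrarily many universal variables in quantified Boolean formulas with few existential variables. Our linear-time test prunes in the same way. Depian et al. [7] recently turned the nonuniform algorithms that Ding's theorem gives for Strict NP into a uniform one. We show that this is impossible for realizability.

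The case of bounded components leads to a population game. Such games were solved for reachability by Bertrand et al. [2], and for parity index $[0,2]$ by Hazard, Idir, and Kuperberg [19]. We need full LTL and include a proof. Like [7], it obtains a finite certificate from Ramsey theory. Our lower bound for stars borrows the restart technique for lossy counter machines and broadcast protocols [13, 22]. Uniform and nonuniform fixed-parameter tractability were separated by purpose-built problems in [9], and a related halting problem is studied in [5].

## 2 Preliminaries

*LTL and Automata.* We use LTL over Boolean variables, each of which is an input or an output. The size $|\psi|$ of a formula is its number of symbols. A formula can be translated effectively into a deterministic parity or Rabin automaton [26]. A run satisfies a Rabin pair $(E,F)$ if it visits $E$ finitely often and $F$ infinitely often. A *safety* formula is one whose language is recognized by a deterministic automaton that accepts exactly the runs avoiding a rejecting sink. This property is decidable, and the automaton is computable.

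*Implementations and Counterstrategies.* In each round, the environment chooses the inputs and then the system chooses the outputs. Both see the history. A formula is *realizable* if some strategy of the system, called an *implementation*, satisfies it in every play. Otherwise, the environment has a *counterstrategy* that violates it in every play. Realizability is decidable [3, 25]. In a parity game, the winner has a positional winning strategy [10].

*Graphs.* An *elimination forest* of a graph is a rooted forest on its vertices such that every edge of the graph joins an ancestor and a descendant. The *treedepth* is the least $d$ for which there is such a forest with at most $d$ vertices on each branch. Taking minors does not increase treedepth, and a graph of treedepth $d$ has no path with $2^d$ vertices. Every depth-first search forest is an elimination forest. Hence, a class has bounded treedepth if, and only if, its paths have bounded length [24].

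*Notation.* We write $[n]=\{1,\dots,n\}$. Running times refer to a word RAM, with variables numbered consecutively.

## 3 Modular Realizability

In this section, we define overlapping subspecifications and show that checking them is sound. We work in the assume-guarantee format. Assumptions that share variables are first merged into one conjunction.

**Definition 3.1 (Specification).** A *specification* is a formula $\varphi=\bigwedge\mathcal A\to\bigwedge\mathcal G$, where $\mathcal A$ is a finite set of pairwise variable-disjoint *assumptions* and $\mathcal G$ is a finite set of *guarantees*. Its *width* is the largest size of a formula in $\mathcal A\cup\mathcal G$. It is *plain* if $\mathcal A=\emptyset$. It is *proper* if $\neg A$ is unrealizable for every $A\in\mathcal A$.

A specification that is not proper is realizable, since the system can violate an assumption.

**Definition 3.2 (Dependency Graph [15]).** A variable is *critical* if it is an output or occurs in an assumption together with an output. The *dependency graph* has the critical variables as vertices. Two of them are adjacent if they occur in a common assumption or guarantee. The *treedepth* of a specification is that of its dependency graph.

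For plain specifications, the vertices are just the outputs. As an example, consider $n$ clients with requests $r_j$, grants $g_j$, and a common maintenance signal $o$:
$$\Box\Diamond o\ \wedge\ \bigwedge_{j\in[n]}\Box(r_j\to\Diamond g_j)\ \wedge\ \bigwedge_{j\in[n]}\Box\neg(o\wedge g_j).$$
The dependency graph is a star. It is connected, but its treedepth is 2.

**Definition 3.3 (Core Bound).** A *subspecification* consists of a subset of the guarantees and all assumptions that share a variable with them. A number $c$ is a *core bound* for a class of specifications if every unrealizable member has an unrealizable subspecification with at most $c$ guarantees.

To compare specifications, we group their variables into *blocks*. The variables of an assumption, in a fixed order, form a block. Every other variable forms a block of its own, with assumption $\mathit{true}$. A block is *critical* if it contains an output, and *free* otherwise. Its *sort* consists of its variable list and its assumption, up to renamings that preserve inputs and outputs.

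A guarantee can then be written as $R(b_1,\dots,b_k)$, where the $b_i$ are the blocks it mentions and $R$ is a formula template. For a given width, there are finitely many sorts and templates.

Identifying free blocks only weakens the environment, and removing blocks is harmless if the system can simulate them:

**Lemma 3.1.** *Let $\varphi$ and $\varphi'$ be specifications, where $\varphi'$ is proper and realizable. Let $\alpha$ be a sort-preserving partial map from the blocks of $\varphi'$ to those of $\varphi$ that is injective on critical blocks. Suppose that every guarantee of $\varphi$ equals $R(\alpha(b_1),\dots,\alpha(b_k))$ for some guarantee $R(b_1,\dots,b_k)$ of $\varphi'$. Then $\varphi$ is realizable.*

*Proof.* The system simulates an implementation of $\varphi'$. A block $b$ in the domain of $\alpha$ receives the inputs of $\alpha(b)$, and its outputs are copied to $\alpha(b)$. By injectivity, no output is assigned twice. The remaining outputs of $\varphi$ are arbitrary. A block outside the domain, with assumption $A$, receives its inputs from a counterstrategy for $\neg A$.

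Every block $b$ in the domain has the same trace as $\alpha(b)$, and every other block satisfies its assumption. Thus, if the real play satisfies the assumptions of $\varphi$, the simulated play satisfies those of $\varphi'$. It then satisfies the guarantees of $\varphi'$, so the real play satisfies those of $\varphi$. ∎

Taking for $\alpha$ a restriction of the identity gives the assumption dropping of [15]: all subspecifications of a proper, realizable specification are realizable. A core bound provides the converse:

**Corollary 3.1.** *A proper specification from a class with core bound $c$ is realizable if, and only if, all its subspecifications with at most $c$ guarantees are realizable.*

From now on, we only use sorts whose assumption the system cannot violate, and we fix infinitely many disjoint blocks of each such sort. We identify a set of guarantees with the proper specification whose assumptions are those of the blocks mentioned. By Lemma 3.1, dropping the assumptions of other blocks does not affect realizability.

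## 4 Decomposition of Specifications of Bounded Treedepth

We represent specifications by trees of bounded height and describe these trees by finitely many patterns. Each tree will be at most as hard as a large instance of its pattern, and it will contain a prescribed smaller instance.

### 4.1 Layouts

A *specification tree* is a finite rooted tree whose labels have the form $R(\bar b)$. Here, $\bar b$ is a tuple of blocks, and the symbol $R$ determines their sorts and the kind of the node. There are two kinds:

- A *block node* lists a possibly empty tuple of critical blocks. The root is a block node.
- A *guarantee node* is a leaf that represents a guarantee. It lists only the free arguments of the guarantee. Its symbol records the template and, for each critical argument, the depth of an ancestor and a position in that ancestor's tuple. The block found there, which must have the right sort, is the argument.

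The guarantees represented in a tree $t$ form a specification $\varphi_t$. We call $t$ *realizable* if $\varphi_t$ is. We call $t$ a *layout* of $\varphi_t$ if no critical block is listed twice in $t$.

We write $t\le t'$ if there are a map $\eta$ from the nodes of $t$ to those of $t'$ and a partial map $\alpha$ on blocks with two properties. First, $\eta$ preserves the root and the parent relation. Second, applying $\alpha$ to the label of $\eta(u)$ gives the label of $u$, for every node $u$. Neither map needs to be injective.

**Lemma 4.1.** *If $t$ is a layout, $t\le t'$, and $t'$ is realizable, then $t$ is realizable.*

*Proof.* Restrict $\alpha$ to the blocks listed at nodes $\eta(u)$. It then preserves sorts. A critical block of $t$ is listed at only one position of one node $u$. Its only preimage is therefore the block at that position of $\eta(u)$. Since $\eta$ maps ancestors to ancestors of the same depth, the guarantee at a leaf $u$ is the $\alpha$-image of the guarantee at $\eta(u)$. Restrict $\alpha$ to the blocks of these guarantees and apply Lemma 3.1. ∎

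### 4.2 Patterns

Patterns use sorted *names* that stand for blocks. All valuations and substitutions respect sorts.

**Definition 4.1 (Pattern).** *Patterns* $P$ and *bodies* $Q$ are defined by
$$P::=\nu\bar y.\,Q,\qquad Q::=R(\bar x)[P_1,\dots,P_k]\quad(k\ge0).$$
Here, $\bar x$ is a tuple of names, and $\nu\bar y$ binds a possibly empty tuple of distinct names. The symbols along each branch must be admissible in a specification tree. A pattern is *closed* if it has no free names.

For a closed pattern $P$ and $n\geq 1$, the specification tree $P[n]$ is built from the top down. Each node introduces fresh blocks for the names it binds. Below it, we place $n$ separately instantiated copies of each child pattern.

**Definition 4.2 (Covering and Richness).** Let $Q=R(\bar x)[P_1,\dots,P_k]$ with $P_i=\nu\bar y_i.Q_i$, and let $v$ be a valuation of its free names. Both of the following notions require that the root of $t$ has the label $R(v(\bar x))$.

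1. $(Q,v)$ *covers* $t$ if every child subtree of $t$ is covered by $(Q_i,v[\bar y_i\mapsto\bar b])$ for some $i$ and some $\bar b$.
2. $t$ is *$N$-rich* for $(Q,v)$ if the following holds for every $i$ and every set $F$ of at most $N$ blocks. There is a tuple $\bar b$ of distinct blocks outside $F$ such that some child subtree is $N$-rich for $(Q_i,v[\bar y_i\mapsto\bar b])$.

A closed pattern $\nu\bar y.Q$ covers $t$ if $(Q,v)$ does for some $v$.

Covering bounds a tree from above, and richness bounds it from below:

**Lemma 4.2.** *Let $P=\nu\bar y.Q$ be closed.*

1. *If $P$ covers $t$, then $t\le P[n]$ for some $n$.*
2. *Let $N$ be the number of blocks introduced in $P[n]$. If $t$ is $N$-rich for $(Q,v)$ and $v$ is injective on $\bar y$, then $\varphi_{P[n]}$ is, up to renaming, a subspecification of $\varphi_t$.*

*Proof.* For the first claim, let $n$ be the number of nodes of $t$. Follow the covering from the top down, and send each node of $t$ to its own copy of the pattern that covers it. Let $\alpha$ map the fresh blocks of this copy to the values chosen in the covering. Different nodes use different copies, so $\alpha$ is well defined.

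For the second claim, map the root of $P[n]$ to the root of $t$, and map its fresh blocks according to $v$. Process the other nodes one at a time, parents first. At each node, apply richness at the image of its parent, taking for $F$ all blocks chosen so far. This yields an image of the node and new, distinct images of its fresh blocks. The resulting map on blocks is injective and sends guarantees to guarantees. ∎

A covering pattern for which a tree is not rich can be replaced by a simpler one. We measure this by an ordinal *rank*:
$$\rho(\nu\bar y.Q)=\omega\cdot\rho(Q)+|\bar y|,\qquad \rho(R(\bar x)[P_1,\dots,P_k])=\omega^{\rho(P_1)}\oplus\dots\oplus\omega^{\rho(P_k)},$$
where $\oplus$ is the natural sum. Replacing one $P_i$ by finitely many patterns of smaller rank decreases the rank of the body. Free names do not affect the rank, so we may add as many as we need:

**Lemma 4.3.** *Given a body $Q$ and a number $N$, one can compute a finite set $\mathrm{Ref}_N(Q)$ of bodies of smaller rank, possibly with new free names, with the following property. If $(Q,v)$ covers $t$ and $t$ is not $N$-rich for $(Q,v)$, then $(Q',v')$ covers $t$ for some $Q'\in\mathrm{Ref}_N(Q)$ and some extension $v'$ of $v$.*

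*Proof.* We use induction on the height of $Q=R(\bar x)[P_1,\dots,P_k]$. Let $\bar z$ consist of $N$ new names of each sort. For each $i\in[k]$, the set $\mathrm{Ref}_N(Q)$ contains one body. It is obtained by replacing $P_i=\nu\bar y.Q_i$ with all of the following patterns:

- (a) $\nu(\bar y\setminus y).\,Q_i[y:=z]$, where $y\in\bar y$, and $z\ne y$ is a name of the same sort from $\bar y$ or $\bar z$;
- (b) $\nu\bar y\bar w.\,Q'$, where $Q'\in\mathrm{Ref}_N(Q_i)$, and $\bar w$ lists the new free names of $Q'$.

In particular, $\mathrm{Ref}_N(Q)$ is empty if $k=0$. The patterns in (a) bind fewer names than $P_i$, and their bodies have the same rank. Those in (b) have bodies of smaller rank. Hence, the new body has smaller rank than $Q$.

Suppose that $t$ is covered but not $N$-rich. Its root label is correct, so richness fails for some $i$ and $F$. Extend $v$ so that the values of $\bar z$ include $F$. Consider a child subtree covered by $(Q_i,v[\bar y\mapsto\bar b])$. If $\bar b$ has a repetition or meets $F$, a pattern from (a) covers this subtree. Otherwise, by the choice of $F$, the subtree is not $N$-rich for $(Q_i,v[\bar y\mapsto\bar b])$. By induction, a pattern from (b) covers it. All other child subtrees remain covered by the unchanged patterns. ∎

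The *$N$-successors* of a closed pattern $\nu\bar y.Q$ are of two kinds. The first kind identifies two names of $\bar y$ of the same sort. The second kind is $\nu\bar y\bar w.Q'$, where $Q'\in\mathrm{Ref}_N(Q)$ has the new free names $\bar w$. All successors are closed and have smaller rank. The *descendants* of a pattern are obtained by taking successors zero or more times, for arbitrary values of $N$.

A number $n$ is a *cutoff* for $P$ if realizability of $P[n]$ implies realizability of all $P[n']$. Every closed pattern has a cutoff: take any $n$ for which $P[n]$ is unrealizable, or $n=1$ if there is none. Cutoffs yield core bounds:

**Lemma 4.4.** *Let $\mathcal P_0$ be a finite set of closed patterns. The specifications with a layout covered by a member of $\mathcal P_0$ have a core bound. It can be computed from $\mathcal P_0$ if cutoffs can be computed for all descendants of members of $\mathcal P_0$.*

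*Proof.* Choose a cutoff $n(P)$ for every descendant $P$. Let $N(P)$ be the number of blocks introduced in $P[n(P)]$. Let $\mathcal P$ be the smallest superset of $\mathcal P_0$ that contains the $N(P)$-successors of each of its members $P$. Each pattern has finitely many such successors, and ranks decrease. By König's lemma, $\mathcal P$ is finite. Let $c$ be the largest number of guarantee nodes in $P[n(P)]$ for $P\in\mathcal P$. Given the cutoffs, both $\mathcal P$ and $c$ are computable.

Let $t$ be an unrealizable layout covered by a member of $\mathcal P_0$. Choose $P=\nu\bar y.Q\in\mathcal P$ of least rank that covers $t$, say under the valuation $v$. No $N(P)$-successor of $P$ covers $t$. Therefore, $v$ is injective on $\bar y$ and, by Lemma 4.3, $t$ is $N(P)$-rich for $(Q,v)$.

By Lemmas 4.2(1) and 4.1, some $P[n]$ is unrealizable. Hence, $P[n(P)]$ is unrealizable. By Lemma 4.2(2), it gives a subspecification of $\varphi_t$, and this has at most $c$ guarantees. ∎

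**Theorem 4.1.** *For all $d$ and $s$, the specifications of treedepth at most $d$ and width at most $s$ have a core bound.*

*Proof.* Unrealizable specifications are proper, so let $\varphi$ be proper. Join two critical blocks if some guarantee mentions both. Each critical block is a clique of the dependency graph, so the resulting graph is a minor of it. A depth-first search forest thus has fewer than $2^d$ vertices on each branch.

Turn these vertices into block nodes, and add a root with the empty tuple. The critical blocks of a guarantee lie on one branch. Attach the guarantee below the deepest of them, or below the root if there is none. This is a layout of $\varphi$ of height at most $2^d$, over a finite set of symbols determined by $d$ and $s$.

One pattern covers all these layouts. Each of its nodes binds its own arguments and has one child for every symbol admissible below it, up to height $2^d$. The claim follows from Lemma 4.4. ∎

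### 4.3 Deciding Realizability

Corollary 3.1 already gives polynomial time for fixed $d$ and $s$, with an exponent that depends on $c$. Algorithm 1 avoids enumerating the subspecifications.

> **Algorithm 1: Modular Realizability**
>
> **Input:** a specification $\varphi$ of treedepth at most $d$ and width at most $s$, and a core bound $c$ for a class containing $\varphi$
>
> 1. If $\neg A$ is realizable for some assumption $A$, return *realizable*.
> 2. Compute a layout $t$ of $\varphi$ as in Theorem 4.1.
> 3. List, up to renaming, all unrealizable layouts $t_0$ over the same symbols with at most $1+c\cdot2^d$ nodes.
> 4. If $t_0\le t$ for one of them, return *unrealizable*. Otherwise, return *realizable*.

**Theorem 4.2.** *Algorithm 1 is correct and can be implemented in time $g(d,s,c)\cdot|\varphi|$, where $g$ is computable. Hence, for all fixed $d$ and $s$, realizability of specifications of treedepth at most $d$ and width at most $s$ is decidable in linear time.*

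*Proof.* The answer *unrealizable* is correct by Lemma 4.1. Conversely, if $\varphi$ is unrealizable, then at most $c$ guarantee nodes of $t$, together with their ancestors, form a suitable $t_0$. Steps 1 to 3 meet the time bound. It remains to test $t_0\le t$.

Let $k$ be the total number of argument positions in $t_0$. View a map $\alpha$ as a set of at most $k$ pairs. For nodes $u$ of $t_0$ and $u'$ of $t$, let $W(u,u')$ be the family of maps $\alpha$ that arise from mapping the subtree at $u$ into the subtree at $u'$. It is empty if the two symbols differ. Otherwise, a member consists of the pairs forced by the two labels and, for each child $w$ of $u$, one member of
$$\bigcup_{w'\text{ child of }u'}W(w,w'),$$
provided that the union of all these pairs is a function. We compute the families from the bottom up, inserting members one at a time.

A *sunflower* is a family of sets whose pairwise intersections coincide. Whenever one of our families contains a sunflower with $k^2+2$ members, we delete one of these members. By the sunflower lemma [11], all families then have size bounded by a computable function of $k$. This gives the running time.

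To see that deletion is safe, suppose that a solution for $t_0$ uses the deleted member. Let $\gamma$ be the map contributed by the rest of $t_0$. At most $k^2$ pairs conflict with $\gamma$, and none of them lies in the common intersection of the sunflower. Each thus lies in at most one of the other $k^2+1$ members. Some remaining member is compatible with $\gamma$ and can replace the deleted one. ∎

## 5 Effective Decomposition

The proof of Theorem 4.1 does not say how to find cutoffs. In this section, we compute them for two classes of plain specifications. In both, every block is a single variable.

### 5.1 Bounded Components

If the number of outputs is bounded, only inputs are replicated in the instances of a pattern. We need a cutoff for this situation.

We regard a word of length $n$ as a function on $[n]$. Let $\mathrm{fo}(x)$ list the letters of $x$ in the order of their first occurrences. A surjection $h:[n']\to[n]$ is *rigid* if $\min h^{-1}(1)<\dots<\min h^{-1}(n)$. In that case, $\mathrm{fo}(x\circ h)=\mathrm{fo}(x)$. Compositions of rigid surjections are rigid.

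We use the Graham–Rothschild theorem [17] in the following form. For all $\ell\le m$ and every finite number of colors, there is an $n$ with this property: for each coloring of the rigid surjections $[n]\to[\ell]$, there is a rigid $h:[n]\to[m]$ such that all $u\circ h$ with rigid $u:[m]\to[\ell]$ have the same color. Such an $n$ can be found by exhaustive search.

**Lemma 5.1.** *Let $\psi(X,Y)$ be an LTL formula, where $Y$ consists of inputs. Let $\Psi_n=\bigwedge_{j\in[n]}\psi(X,Y_j)$, with disjoint fresh copies $Y_j$ of $Y$. One can compute an $n^*$ such that realizability of $\Psi_{n^*}$ implies realizability of all $\Psi_n$.*

*Proof.* Take a deterministic Rabin automaton for $\neg\psi$, with transition function $\delta$ and pairs $(E_r,F_r)$ for $r\in[k]$. We define a game $\Gamma_n$ with $n$ coordinates. The state of a coordinate consists of a *token* $p$, a *pointer* $q$, an index $r\in[k]$, and the event, if any, of the last round. Both $p$ and $q$ are automaton states and start at the initial state.

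In each round, the environment chooses a *move* for every coordinate. A move consists of the current state of the coordinate and a tuple $(a,q',a',r')$. Here, $a$ and $a'$ are valuations of the inputs of $\psi$, $q'$ is an automaton state, and $r'\in[k]$. The word of moves is *legal* if all valuations $a$ agree on $X$ and every pair $(q',a')$ equals the pair $(p,a)$ of some coordinate.

The system answers with a valuation $o$ of the outputs. The token becomes $\delta(p,a\cup o)$, the pointer becomes $\delta(q',a'\cup o)$, and the index becomes $r'$. The coordinate has a *bad* event if $(q',r')\ne(q,r)$ or the new pointer lies in $E_{r'}$. Otherwise, it has a *good* event if the new pointer lies in $F_{r'}$.

The environment wins if some coordinate has infinitely many events and the least such coordinate has only finitely many bad ones. This is a parity condition. Lifting a play along a rigid surjection preserves legality and the winner. Call a strategy of the system *canonical* if its answer to a word of moves $x$ depends only on $\mathrm{fo}(x)$. Such a strategy can be played in every $\Gamma_n$. We prove four claims.

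*(1) If $\Psi_n$ is unrealizable, the environment wins $\Gamma_{nk}$.* A counterstrategy produces $n$ runs of the automaton. Let $k$ tokens follow each run. Keep a list of all $nk$ pairs of a run and an index, and let pointer $j$ follow the $j$-th entry. Whenever a run enters $E_r$, move its entry with index $r$ to the end of the list.

Some run satisfies some Rabin pair. The corresponding entry settles at a position $j$, and afterwards no entry up to position $j$ moves. Thus, the coordinates up to $j$ have finitely many bad events, and coordinate $j$ has infinitely many good ones.

*(2) If the environment wins $\Gamma_n$, then $\Psi_{n^2}$ is unrealizable.* Divide the $n^2$ runs into $n$ groups of size $n$. In every round, give each group the same multiset of state-input pairs as the tokens. In group $j$, a distinguished run takes the pair $(q',a')$ of pointer $j$, which legality permits. A new run is distinguished only if $q'\ne q$. The winning pointer is eventually followed by a single run, and this run satisfies a Rabin pair.

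*(3) One can compute an $m$ such that every canonical strategy that wins $\Gamma_m$ wins all $\Gamma_n$.* Suppose that a canonical strategy loses some $\Gamma_n$. Then there is a finite play consistent with it that returns to a marked earlier position through a loop won by the environment. Call such a play a *lasso*.

Treat the marking as a step of its own. Extend each coordinate by a record that is blank before the mark and afterwards holds the state at the mark and the set of events since. Let $Z$ be the finite set of extended states. A marked play is a lasso exactly if every coordinate ends in its recorded state, some coordinate has recorded an event, and the first such coordinate has recorded no bad event. This depends only on $\mathrm{fo}$ of the final word over $Z$.

Choose a shortest lasso, over all $n$. Suppose that the words $\mu,\mu'\in Z^n$ at an earlier and a later time satisfy $\mathrm{fo}(\mu)=\mathrm{fo}(\mu')$. We construct rigid surjections $h,h'$ with $\mu\circ h=\mu'\circ h'$. Let $i_1<\dots<i_\ell$ and $i'_1<\dots<i'_\ell$ be the positions of first occurrences in $\mu$ and $\mu'$, and put $i_{\ell+1}=i'_{\ell+1}=n+1$. For $b=1,\dots,\ell$, list in order:

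- the pair $(i_b,i'_b)$;
- for $i_b<j<i_{b+1}$, the pair of $j$ and the first position of $\mu(j)$ in $\mu'$;
- for $i'_b<j<i'_{b+1}$, the pair of the first position of $\mu'(j)$ in $\mu$ and $j$.

The two projections of this list are the required $h$ and $h'$. Lift the play up to $\mu$ along $h$, lift the play from $\mu'$ onward along $h'$, and concatenate them. This gives a shorter lasso, a contradiction.

The lasso therefore has at most $L$ steps, where $L$ is the number of repetition-free lists over $Z$. Let $M$ be the finite set of moves. Keep only the coordinates that hold the first occurrence of a move in some round, or the first occurrence of an extended state at the end. What remains is a lasso consistent with the strategy, with at most $m:=L|M|+|Z|$ coordinates. It lifts to $\Gamma_m$.

*(4) One can compute an $n_0$ such that, if the system wins $\Gamma_{n_0}$, a canonical strategy wins $\Gamma_m$.* Let $f$ be a positional winning strategy, viewed as a function on $M^{n_0}$. Every word $x$ factors uniquely as $\mathrm{fo}(x)\circ u$ with $u$ rigid. Color a rigid $u:[n_0]\to[\ell]$ by the function $\lambda\mapsto f(\lambda\circ u)$, where $\lambda$ ranges over the repetition-free lists of $\ell$ moves. The number of colors does not depend on $n_0$.

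Apply the Graham–Rothschild theorem successively for $\ell=1,\dots,|M|$. For a computable $n_0$, this gives a rigid $h:[n_0]\to[m]$ such that $x\mapsto f(x\circ h)$ is canonical. This strategy wins $\Gamma_m$, since its plays lift to plays consistent with $f$.

Now put $n^*=n_0^2$. If $\Psi_{n^*}$ is realizable, the system wins $\Gamma_{n_0}$ by (2). It then wins all $\Gamma_n$ by (4) and (3). By (1), all $\Psi_n$ are realizable. ∎

**Theorem 5.1.** *Given $\ell$ and $s$, one can compute a core bound for the plain specifications of width at most $s$ whose dependency graph has components of at most $\ell$ vertices.*

*Proof.* Group the guarantees by components, with one further group for guarantees without outputs. Implementations of the groups control disjoint outputs and can be composed [15]. Thus, an unrealizable specification has an unrealizable group, and this group has at most $\ell$ outputs.

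The group has a layout of height one whose root lists all its outputs. Finitely many patterns, one for each root symbol, cover these layouts. They bind only input names below the root. So do their descendants, because a leaf has no refinements. For each descendant $P$, the specification of $P[n]$ therefore has the form $\Psi_n$ of Lemma 5.1. The claim follows from Lemma 4.4. ∎

### 5.2 Safety Specifications

For safety formulas, the environment wins in finite time if it wins at all. This allows us to replicate outputs as well:

**Lemma 5.2.** *One can compute a cutoff for every closed pattern $P$ that has no assumptions and only safety templates.*

*Proof.* Fix a safety automaton for every template. A *configuration* of $P[n]$ assigns an automaton state to each guarantee node. For each subpattern $P'$ of $P$, define a finite set $S(P')$ of *summaries*. At a guarantee node, the summaries are the automaton states. At a block node with child patterns $P_1,\dots,P_k$, they are the subsets of $S(P_1)\uplus\dots\uplus S(P_k)$.

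We compare each node of a configuration with the summaries of its own pattern:

- A guarantee node is *bounded by* $\sigma$, and *contains $\sigma$ $m$-fold*, if its state is $\sigma$.
- A block node is *bounded by* $\sigma$ if every child is bounded by an element of $\sigma$.
- A block node *contains $\sigma$ $m$-fold* if each $\tau\in\sigma$ is contained $m$-fold in $m$ of its children, and these sets of children are disjoint.

Let $a$ assign truth values to the names bound at or above $P'$. At a guarantee node, the *$a$-successor* of a summary is given by the automaton. At a block node, an $a$-successor of $\sigma$ is formed as follows. For every $\tau\in\sigma$ and every assignment $x$ to the input names bound by the pattern of $\tau$, choose an assignment $w$ to its output names and an $(a,x,w)$-successor of $\tau$. Collect the chosen successors.

Consider the following safety game on $S(P)$. The environment assigns the input names of the root. The system assigns the output names of the root and chooses a successor. The system loses when a rejecting sink appears anywhere in the summary. The initial summary has one element for each child pattern and initial states at all leaves. The initial configuration of $P[n]$ is bounded by it and contains it $n$-fold.

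Suppose that the system wins this game. In $P[n]$, it chooses outputs from the top down. At a node bounded by $\tau$ whose inputs are $x$, it uses the choices made for $\tau$ and $x$. The configuration stays bounded by the current summary, so every $P[n]$ is realizable.

Otherwise, the environment wins within $K=|S(P)|$ rounds. Let $B\ge2^{|\bar y|}\cdot|S(P')|$ for all subpatterns $P'=\nu\bar y.Q$. Suppose that a configuration contains $\sigma$ $Bm$-fold. For each $\tau\in\sigma$, the environment divides the corresponding children as evenly as possible among the assignments $x$, and it proceeds likewise below them. Whatever the system answers, each of these children then contains a successor of $\tau$ $m$-fold, by induction on the height. By the pigeonhole principle, $m$ of the children with the same $\tau$ and $x$ agree on $w$ and on this successor. The new configuration thus contains a successor of $\sigma$ $m$-fold.

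The environment can therefore follow its winning strategy for $K$ rounds in $P[B^K]$, which is consequently unrealizable. In both cases, $B^K$ is a cutoff. ∎

The same test that decides realizability can now choose the outputs at run time:

**Theorem 5.2.** *Consider plain specifications of treedepth at most $d$ and width at most $s$ whose guarantees are safety formulas. A core bound is computable from $d$ and $s$. For realizable $\varphi$, a sequential circuit implementing $\varphi$ can be constructed in time $f(d,s)\cdot|\varphi|^{O(1)}$, where $f$ is computable and the exponent is absolute.*

*Proof.* Restrict the pattern in the proof of Theorem 4.1 to safety templates without assumptions. The first claim then follows from Lemmas 4.4 and 5.2.

Let $G$ be a guarantee, $w$ a history, and $\pi$ a partial valuation. Let $G_{w,\pi}$ describe the continuations of $w$ that satisfy $G$ after their first letter has been overwritten according to $\pi$. By unfolding the temporal operators, $G_{w,\pi}$ is a Boolean combination of variables of $G$ and formulas $\bigcirc\chi$ with $\chi$ a subformula of $G$. It is thus a safety formula of size $2^{O(s)}$. It depends only on the automaton state after $w$ and the restriction of $\pi$ to $G$. The dependency graph of $\varphi_{w,\pi}=\bigwedge_G G_{w,\pi}$ is a subgraph of that of $\varphi$. By the first claim and Theorem 4.2, its realizability can be tested in time linear in $|\varphi|$, with a factor computable from $d$ and $s$.

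The circuit stores the automaton state of each guarantee and keeps $\varphi_{w,\emptyset}$ realizable. In each round, it starts with the current inputs as $\pi$, so that $\varphi_{w,\pi}$ is realizable. It then adds the outputs to $\pi$ one at a time. Since all inputs are fixed, one of the two values of each output preserves realizability, and the test finds such a value. No automaton ever enters its sink. One round takes time $f(d,s)\cdot|\varphi|^2$ for a computable $f$, and the standard translation of algorithms into circuits completes the construction. ∎

## 6 Limits of Decomposition

We now show that paths destroy tractability and that stars destroy effectiveness. In both constructions, we describe guarantees by deterministic automata, which we call *monitors*. Since inputs are not vertices of the dependency graph, they can carry the states of the monitors:

**Lemma 6.1.** *Given a monitor with a sink $z$, one can compute an LTL formula $\mathit{reach}$ and a safety formula $\mathit{avoid}$ over its variables and additional inputs $\bar p$, with the following property. A conjunction of such formulas, each with private inputs $\bar p$, is realizable if, and only if, the system can ensure that all monitors reach or avoid their sinks, respectively.*

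*Proof.* Let $\mathit{init}$ and $\mathit{at}_z$ state that $\bar p$ encodes the initial state and $z$, respectively. Let $\mathit{step}$ state that $\bar p$ encodes a state and that its next value encodes the successor under the current letter. Put
$$\mathit{reach}=\neg\big(\mathit{init}\wedge\Box(\mathit{step}\wedge\neg\mathit{at}_z)\big),\qquad \mathit{avoid}=\neg\big(\mathit{init}\wedge(\mathit{step}\ \mathcal U\ \mathit{at}_z)\big).$$
If a monitor meets its objective, its formula holds for all values of $\bar p$. Conversely, an implementation of the formulas meets the objectives when it is supplied with the true states of the monitors. ∎

### 6.1 Paths

**Theorem 6.1.** *For every fixed width, realizability is in EXPTIME. For every sufficiently large fixed width, plain safety specifications whose dependency graph is a path have no core bound, and their realizability problem is EXPTIME-hard.*

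*Proof.* For fixed width, the product of deterministic parity automata for all assumptions and guarantees has size $2^{O(|\varphi|)}$. The winning condition is a Muller condition on $O(|\varphi|)$ colors. Latest appearance records [26] yield a parity game of size $2^{O(|\varphi|\log|\varphi|)}$ with $O(|\varphi|)$ priorities, which can be solved in exponential time.

The specification $o_0\wedge\bigwedge_{j\in[n]}(o_{j-1}\to o_j)\wedge\neg o_n$ is unrealizable, and it becomes realizable when any guarantee is removed. Hence, there is no core bound.

For hardness, fix an alternating machine for an EXPTIME-complete language that stays within its input, including end markers. It exists by [4] and padding. We may assume that it always halts, moves its head in every step, and has two transitions in every nonhalting configuration.

For an input of length $n$, we use outputs $o_0,\dots,o_n$ and one shared input $e$. Monitor $j$ reads $e$, $o_{j-1}$, and $o_j$. It stores the content of cell $j$ and, if the head is there, the machine state. A machine step takes a fixed number of rounds.

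In all rounds of a step but the last, each monitor requires $o_{j-1}=o_j$. All monitors thus read the same bit string, which must encode a transition. The monitor with the head requires that the transition be applicable, and it updates its cell. In a universal state, the transition must be the one selected by $e$ in the first round.

In the last round, the head moves. For a move to the right, monitor $j$ requires that $o_j$ hold exactly if it has the head, and it has the head afterwards exactly if $o_{j-1}$ holds. Moves to the left are symmetric. The outermost monitors require $\neg o_0$ and $\neg o_n$ in this round.

A violated requirement or a rejecting transition leads to the sink. After a correct accepting transition, nothing more is required. The system can avoid all sinks exactly if the machine accepts. Only finitely many different monitors occur, so Lemma 6.1 gives a specification of fixed width. ∎

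### 6.2 Stars

An *alternating counter machine* is a finite program with increments, decrements, zero tests, existential and universal binary branches, and an instruction *accept*. A decrement blocks on zero, and a zero test blocks on a positive value. The machine *accepts* if the existential player can force *accept* from the initial configuration, in which all counters are zero. It accepts *with bound $m$* if this is possible with all counters at most $m$. By König's lemma, an accepting machine accepts with some bound.

A star has no tape, but its leaves can act as the units of counters:

**Lemma 6.2.** *Given an alternating counter machine $C$, one can compute a number $a$ and a formula $\psi_C$ with the following properties. Let*
$$\Phi_{C,n}=\bigwedge_{j\in[n]}\psi_C(e,o,i_j,o_j,\bar p_j),$$
*where only $o$ and the $o_j$ are outputs.*

1. *If $C$ does not accept, then every $\Phi_{C,n}$ is realizable.*
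2. *If $C$ accepts with bound $m\ge1$, then $\Phi_{C,am}$ is unrealizable.*

*Proof.* Let $C$ have $q$ instructions and $r$ counters. Put $k=q+r$ and $a=r+k$. We describe a monitor and call its $n$ copies *tokens*. It has two sinks, *released* and *trapped*. The formula $\psi_C$ is the formula $\mathit{reach}$ of Lemma 6.1 for the sink *released*.

A token outside the sinks is *active*. It has a control state and a *location*. The control state is updated from $e$ and $o$ alone, so it is the same for all active tokens. The locations are a pool, a gate, the counters of $C$, and clock digits $t_1,\dots,t_k$. All tokens start in the pool.

The procedure $\mathrm{claim}(x)$ takes one round. If the system *challenges* by setting $o$, the tokens at $x$ are trapped and all other active tokens are released. Otherwise, nothing happens. The procedure $\mathrm{move}(x,y)$ is:

1. Execute $\mathrm{claim}(x)$.
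2. Every token $j$ at $x$ for which the system sets $o_j$ goes to the gate.
3. Every token $j$ at the gate with $o\ne i_j$ is trapped.
4. If $e$ is false, release the tokens at the gate and return to step 1. Otherwise, execute $\mathrm{claim}(\text{gate})$ and send the tokens at the gate to $y$.

The control state runs the program of $C$. An increment of $x$ is $\mathrm{move}(\text{pool},x)$, and a decrement is $\mathrm{move}(x,\text{pool})$. A zero test releases all tokens at $x$. Existential branches are decided by $e$, and universal branches by $o$. At *accept*, all active tokens return to the pool and the program restarts.

Before each instruction, the clock ticks. The environment selects some $l\in[k]$ through a fixed number of values of $e$. Then $\mathrm{move}(\text{pool},t_l)$ is executed, and the tokens at $t_{l+1},\dots,t_k$ return to the pool.

*Suppose that $C$ does not accept.* The system challenges a claim exactly if its location is empty, which releases all tokens. In step 2, it sends exactly one token to the gate. In step 3, it copies the input of that token. At a universal branch, it reads a configuration of $C$ from the token counts. If possible, it chooses a successor from which the existential player cannot force *accept*. No token is ever trapped.

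Assume that some token is never released. Then no challenge occurs, and from some point on no token is released. After that point, every move ends in its first pass and transfers exactly one token, and every zero test finds its counter empty. All instructions are therefore simulated faithfully.

Each tick increases the vector of clock digits lexicographically within $\{0,\dots,n\}^k$. Thus, the program restarts infinitely often. Between two late restarts, we obtain a faithful run from the initial configuration to *accept*. This contradicts the system's choices at universal branches. Hence, all tokens are released.

*Suppose that $C$ accepts with bound $m$, and let $n=am$.* The existential player can force *accept* within this bound without repeating a configuration. This takes at most $q(m+1)^r\le(m+1)^k-1$ instructions. The environment follows this strategy after every restart and lets the clock count in base $m+1$. Counters and digits never need more than $(r+k)m=n$ tokens, so the pool is nonempty whenever a token is requested.

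If the gate holds two tokens in step 3, the environment gives them different inputs, and one is trapped. In step 4, it sets $e$ exactly if the gate is nonempty. As long as no token is trapped, every claim concerns a nonempty location, so a challenge traps a token. Moreover, the simulation is faithful and releases nothing. Thus, either some token is trapped or no token is ever released. ∎

**Theorem 6.2.** *Consider plain specifications whose dependency graph is a star.*

1. *No computable function assigns a core bound to every width $s$.*
2. *No algorithm decides their realizability in time $f(s)\cdot|\varphi|^\kappa$, for any constant $\kappa$ and any function $f$, computable or not.*

*Proof.* Let $c$ be a core bound for the width $|\psi_C|$. By Lemma 6.2, $C$ accepts if, and only if, $\Phi_{C,n}$ is unrealizable for some $n\le c$. Acceptance of counter machines is undecidable [23], which proves the first claim.

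For the second claim, we use the simulation of time by alternating space [4] in the following form. Given a one-tape Turing machine $T$, an input $w$, and a number $k$, one can compute an alternating counter machine $C(T,w,k)$ with two properties:

- If it accepts, then $T$ halts on $w$.
- If $T$ halts on $w$ within $m^k$ steps, where $m\ge2$, then it accepts with bound $m$.

This machine guesses $m$ and stores a time and a tape position as numbers with $k+2$ digits in base $m$. Each digit uses two counters whose sum is $m-1$, so the numbers can be increased and decreased. The machine blocks on overflow. The existential player claims that some cell holds the head in a halting state at some time. A claim about a positive time is justified by claims about that cell and its neighbors one step earlier, and the universal player selects one of these. A claim about time zero is checked against $w$. Only true claims can be defended. If $T$ halts within $m^k$ steps, no number above $2m^k<m^{k+2}$ is needed.

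Now suppose that an algorithm as in the second claim exists. After enlarging $\kappa\geq1$ and $f$, we may assume that it is a Turing machine. Define a one-tape machine $D$ that acts on an input $w=(T,k)$ as follows:

1. Compute $C=C(T,w,k)$, and compute $\psi_C$ and $a$ from Lemma 6.2.
2. Let $m_0\ge2$ exceed $|w|$, $a$, and the time used in step 1.
3. For $m=m_0,m_0+1,\dots$, write down $\Phi_{C,am}$ and run the algorithm on it for $m^{2\kappa}$ steps. Halt if it answers *realizable*.

By the choice of $m_0$, there is a constant $k_0$, independent of $w$, such that $D$ completes stage $m$ within $m^{k_0}$ steps in total. Run $D$ on $w=(D,k_0)$.

If $D$ does not halt, then $C$ does not accept, and all $\Phi_{C,am}$ are realizable. They have fixed width and size $O(m)$. For large $m$, the algorithm therefore answers within $m^{2\kappa}$ steps, and $D$ halts after all.

Thus, $D$ halts at some stage $m$, and it does so within $m^{k_0}$ steps. Then $C$ accepts with bound $m$, so $\Phi_{C,am}$ is unrealizable. But the algorithm answered *realizable*, a contradiction. ∎

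### 6.3 The Trichotomy

Paths and stars are the only obstacles. In the following theorem, membership of the dependency graph in the class is a promise on the input.

**Theorem 6.3.** *Let $\mathcal C$ be a class of graphs closed under subgraphs. Consider plain specifications $\varphi$ of width at most $s$ with dependency graph in $\mathcal C$. Exactly one of the following cases holds.*

1. *The components of the graphs in $\mathcal C$ have bounded size. Then a core bound is computable from $s$, and one algorithm decides realizability in time $f(s)\cdot|\varphi|$, where $f$ is computable.*
2. *The components have unbounded size, and $\mathcal C$ has bounded treedepth. Then, for every $s$, there are a core bound and a linear-time algorithm for realizability. No core bound is computable from $s$, and no single algorithm runs in time $f(s)\cdot|\varphi|^{O(1)}$ for any function $f$.*
3. *The class $\mathcal C$ has unbounded treedepth. Then, for every sufficiently large $s$, there is no core bound, and realizability is EXPTIME-complete.*

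*Proof.* Bounded component size implies bounded treedepth, so exactly one case applies. The first case follows from Theorems 5.1 and 4.2.

In the second case, the positive statements follow from Theorems 4.1 and 4.2. Connected graphs with bounded degree and bounded path length have bounded size. Hence, $\mathcal C$ has unbounded degree and contains all stars. Theorem 6.2 gives the negative statements.

In the third case, $\mathcal C$ contains all paths, and Theorem 6.1 applies. ∎

Theorem 4.2 allows assumptions, the lower bound for paths does not need them, and $\mathrm{P}\ne\mathrm{EXPTIME}$. The boundary of polynomial time is therefore the same in the assume-guarantee format:

**Corollary 6.1.** *Let $\mathcal C$ be closed under subgraphs. Realizability of specifications in the sense of Definition 3.1 with dependency graph in $\mathcal C$ is decidable in polynomial time for every fixed width if, and only if, $\mathcal C$ has bounded treedepth.*

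## 7 Conclusion

We have classified LTL realizability for conjuncts of bounded size by subgraph-closed classes of dependency graphs. Overlapping subspecifications of bounded size determine realizability for every width exactly when the treedepth is bounded. Their size can be computed from the width, and realizability is fixed-parameter tractable in the width, exactly when the components are bounded. In this sense, the criterion of Finkbeiner, Geier, and Passing cannot be improved by looking at the graph alone. For conjunctions of safety formulas it can be: bounded treedepth suffices for a computable bound and for synthesizing circuits.

Two questions remain. We do not know whether all realizable specifications of bounded treedepth and width have circuit implementations of polynomial size. We also do not know the smallest core bounds for the requirement templates used in practice, which will decide whether overlapping decomposition is useful in synthesis tools.
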